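# Enumerating the Answers to Acyclic Conjunctive Queries in Approximately Diverse Order with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enumeration algorithm delivers all answers to a query, but the first ones may be almost identical. A diversification algorithm delivers $k$ dissimilar answers, but it is designed for small $k$. We show that one algorithm can serve both purposes. For unions of acyclic Conjunctive Queries with $m$ free variables, all answers can be enumerated with polynomial delay in combined complexity so that, for every $k$, the minimum Hamming distance among the first $k$ answers is within a factor $O(\log^* m)$ of the optimum. This includes exponentially large $k$. The algorithm is deterministic, and its memory grows with its output. For inputs of size $n$, the factor becomes constant after $n^{O(\log\cdots\log m)}$ preprocessing, for any fixed number of logarithms. For sums of arbitrary metrics on the attributes, we obtain the factor $O(\log\log n)$ with polynomial preprocessing. The results extend to $\beta$-acyclic queries with negation, for which we show that finding an optimally diverse pair is NP-hard.

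## 1. Introduction

There are two established ways of dealing with a query that has too many answers. The first is to *enumerate* them with polynomial delay [JYP88], so that the user can stop at any time. The usual algorithms proceed by backtracking, and a user who stops early may see only small variations of one answer. The second way is to compute a *diverse* set of $k$ answers.

Merkl, Pichler, and Skritek [MPS25] studied the second approach for Conjunctive Queries (CQs) under the Hamming distance. For acyclic CQs (ACQs), they gave an exact algorithm whose running time has $k$ in the exponent. They proved that the problem is W[1]-hard in $k$, that it is NP-hard for a fixed query when $k$ is part of the input, and that it is NP-hard for unions of two ACQs when $k=2$. Among their open questions are approximation for large $k$, general metrics on the attributes, and $\beta$-acyclic queries with negation.

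Later work obtained polynomial combined complexity by changing the measure of diversity, either to one based on an ultrametric [AMPR24] or to one based on volumes [AMPR25]. Another line of work gives approximation algorithms for fixed queries [AEH+24, ES26]. Chen et al. [CYHD22] summarize a join by merging sets of centers along a tree, with an error that grows with the height of the tree. For the strings spelled by an acyclic graph, which correspond to path queries, Shida et al. [SPK+24] give an approximation scheme for the sum of the Hamming distances. They list the approximability of the minimum distance for unbounded $k$ as open. From the side of enumeration, Strozecki [Str23, Open problem 9.4] asks for output-sensitive algorithms that cover a structured solution space by a few solutions.

The goal of this work is to remove the choice between enumeration and diversification. For an explicitly given set, the farthest-first order does this: repeatedly output the element farthest from all earlier ones. Every prefix is then within a factor 2 of the best minimum distance [Gon85, RRT94]. Approximate versions of this order have also been studied for explicit sets [EHS20]. We ask for such an order on the answers to a query.

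> **Diverse Enumeration with factor $\lambda$**
>
> *Input:* A database $I$ and a query $Q$.
>
> *Output:* All answers $\gamma_1,\gamma_2,\dots$, without repetition, such that for all $k\ge2$,
> $$\Delta(\gamma_k,\{\gamma_1,\dots,\gamma_{k-1}\})\ \ge\ \frac1\lambda\,\max_{z\in Q(I)}\Delta(z,\{\gamma_1,\dots,\gamma_{k-1}\}).$$

Here $\Delta(z,S)$ is the distance from $z$ to the nearest element of $S$. We call such an order *$\lambda$-greedy*. Each of its prefixes is within a factor $2\lambda$ of the best minimum distance.

There are two obstacles. First, a far answer must be found without materializing $Q(I)$. Second, the delay must not depend on $k$. After exponentially many outputs, there is no time to compare a new answer with the earlier ones. An approximation algorithm running in time polynomial in $k$ therefore does not solve the problem.

**Summary of results.** Let $n$ be the size of the input and $m$ the number of free variables. The distance between two answers is a sum of integer-valued metrics, one for each free variable. Metrics of *negative type* (Section 2) include the Hamming distance, weighted Hamming distances, and absolute differences of integers. We write $\log^{(\ell)}$ for the $\ell$-fold logarithm.

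**Theorem 1.1.** *The answers to a union of ACQs can be enumerated deterministically in a $\lambda$-greedy order with delay $n^{O(1)}$, where $\lambda$ and the preprocessing time are as follows. The memory used grows with the number of answers produced.*

| | attribute metrics | factor $\lambda$ | preprocessing |
|---|---|---|---|
| (a) | negative type | $O(\log^* m)$ | $n^{O(1)}$ |
| (b) | arbitrary | $O(\log\log n)$ | $n^{O(1)}$ |
| (c) | negative type | $O(\ell)$, for any $\ell\ge1$ | $n^{O(\log^{(\ell)}m)}$ |
| (d) | arbitrary | $O(1)$ | $n^{O(\log n)}$ |

- Every prefix of this order is simultaneously a $2\lambda$-approximation for the minimum distance, for Weitzman's diversity, and for the $k$-center problem (Proposition 2.1). Some loss is necessary: the reduction in [MPS25, Section 3.2] shows that approximating the minimum Hamming distance within a factor below $5/4$ is NP-hard.
- The theorem holds for every relation given by a circuit of unions and Cartesian products. This covers the strings of [SPK+24] and the edge sets of the paths between two vertices of an acyclic graph. For these solution spaces, it answers Strozecki's question with the radius relaxed by the factor $2\lambda$.
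- The theorem extends to CQs with negation that have bounded treewidth or are $\beta$-acyclic. For the latter, we show that the exact problem is NP-hard already for $k=2$. Hence the XP-membership results of [MPS25] do not extend to this class unless P = NP.

**Structure.** Section 2 contains definitions. In Section 3, we overcome the first obstacle, in time polynomial in $k$. In Section 4, we obtain polynomial delay at the price of a constant factor in $\lambda$. Section 5 treats negation, and Section 6 concludes.

## 2. Preliminaries

*Basics.* We use the standard notions of CQs, join trees, acyclicity, and safe negation, as in [MPS25]. An answer is an assignment to the set $X$ of free variables, where $m=|X|\ge1$. We assume that there is at least one answer. For assignments $a,a'$ on disjoint sets of variables, $a\cup a'$ is their combination. Logarithms are binary, and $\log^*$, $\log\log$, and $\log^{(\ell)}$ are taken to be at least 1. The model of computation is the random access machine.

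*Distances.* Every $x\in X$ has an integer-valued metric $\Delta_x$ on its values, given in the input as a table of binary numbers. For $Z\subseteq X$, let
$$\Delta_Z(a,a')=\sum_{x\in Z}\Delta_x(a(x),a'(x)).$$
We omit $Z$ when it is the common domain of $a$ and $a'$. All distances are integers between $0$ and $2^n$.

The metrics have *negative type* if there are maps $\varphi_x$ into Euclidean space with $\Delta_x(i,j)=\|\varphi_x(i)-\varphi_x(j)\|^2$. For the Hamming distance, take orthogonal vectors of length $1/\sqrt2$. Our algorithms do not need to know these maps.

A set is *$r$-separated* if its elements have pairwise distance at least $r$. A set $S$ *covers $F$ within $\rho$* if $\Delta(z,S)\le\rho$ for all $z\in F$.

*Diversity.* Let $\delta_{\min}(S)$ be the minimum distance between two elements of $S$. In an ordered set, the *insertion distance* of an element other than the first is its distance to the set of its predecessors. Weitzman's diversity $\delta_W(S)$ [Wei92] is the largest sum of insertion distances over all orders of $S$. The following is essentially the analysis of [Gon85, RRT94].

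**Proposition 2.1.** *Let $S_k$ be the prefix of length $k\ge 2$ of a $\lambda$-greedy order of $F$, and let $S\subseteq F$ be any set of size $k$.*

1. *$\delta_{\min}(S)\le2\lambda\,\delta_{\min}(S_k)$.*
2. *$\delta_W(S)\le2\lambda\,\delta_W(S_k)$.*
3. *If $S$ covers $F$ within $\rho$, then $S_k$ covers $F$ within $2\lambda\rho$.*

*Proof.* Let $\rho_i=\max_{z\in F}\Delta(z,S_i)$. This sequence is non-increasing, so $\delta_{\min}(S_i)\ge\rho_{i-1}/\lambda$. Among any $i$ elements of $F$, two share a nearest element of $S_{i-1}$. Their distance is at most $2\rho_{i-1}$. This proves (1).

In any order of $S$, consider the first element together with the $i$ elements of largest insertion distance. Their pairwise distances are at least the $i$-th largest insertion distance, which is therefore at most $2\rho_i$. Hence $\delta_W(S)\le2\sum_{i<k}\rho_i\le2\lambda\,\delta_W(S_k)$.

For (3), we may assume $k<|F|$. Two elements of $S_{k+1}$ share a nearest element of $S$, so $\rho_k/\lambda\le2\rho$. ∎

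Similarly, suppose we stop before the first insertion distance that is at most $2\rho$. The output then covers $F$ within $2\lambda\rho$ and is no larger than the smallest set covering $F$ within $\rho$.

*Grammars.* A *$\{\cup,\times\}$-circuit* [OZ15, BV25] builds a relation from singletons $x\mapsto i$. Its gates take unions of relations on the same variables and products of relations on disjoint variables. We use an equivalent normal form.

A *grammar* consists of symbols $g$, each with a nonempty set $\mathit{var}(g)\subseteq X$, and a start symbol whose set is $X$. A symbol with one variable is a *terminal* and has a nonempty list of values. Every other symbol has at least one *production* $g\to g_1g_2$, where $\mathit{var}(g)$ is the disjoint union of $\mathit{var}(g_1)$ and $\mathit{var}(g_2)$. The order of $g_1,g_2$ is irrelevant.

A *parse tree* of $g$ is a binary tree labeled by symbols. Its root is labeled $g$, its inner nodes follow productions, and every leaf carries a terminal and one of its values. The leaves define an assignment to $\mathit{var}(g)$. The grammar *represents* the set $F$ of assignments defined by the parse trees of the start symbol.

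**Lemma 2.2.** *For a union $Q$ of ACQs, a grammar representing $Q(I)$ can be computed in polynomial time.*

*Proof.* This is the usual factorization [OZ15]. Fix a rooted join tree of a disjunct. For each node $u$ and each assignment $a$ satisfying its atom, create a gate $(u,a)$ that is the product of the following factors:

- $x\mapsto a(x)$, for each free variable $x$ whose topmost occurrence is at $u$;
- for each child $u'$, the union of all gates $(u',a')$ with $a'$ consistent with $a$.

The output is the union of the root gates of all disjuncts. Remove the gates with empty relation, then those without variables, and make all gates binary.

Now take the gates as symbols. A gate with one variable is a terminal. Any other gate $g$ gets the production $g\to g_1g_2$ for each product gate $g_1\times g_2$ that equals $g$ or is reachable from $g$ through union gates only. ∎

In Sections 3 and 4, $F$ is given by a grammar, and $n\ge2$ is the size of the grammar together with the metrics.

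## 3. Diverse Sets in Polynomial Total Time

We first show how to find either $K$ separated answers or a smaller separated set that is close to all answers. All radii $r$ are positive rationals with polynomially many bits.

**Theorem 3.1.** *There is an absolute constant $c\ge2$ such that, given $K\ge2$ and $r$, one can compute in time $T\cdot K^c$ an $r$-separated set $S\subseteq F$ for which either*

- *$|S|=K$, or*
- *$|S|<K$ and $S$ covers $F$ within $\alpha r$.*

*In each of the cases (a)–(d) of Theorem 1.1, $\alpha\ge1$ satisfies the bound given there for $\lambda$, and $T$ satisfies the bound given for the preprocessing time.*

The idea is as follows. If some answer has many parts that can each be varied substantially, then an error-correcting code on these parts yields $K$ separated answers. Otherwise, every answer can be cut into a few parts that have small covers. We apply this alternative in several stages and show that their errors add up rather than multiply.

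### 3.1. Cutting Parse Trees

Let $u$ be a node of a parse tree and $v$ a descendant of $u$, possibly $u$ itself. The *segment* $u$ is the set of nodes in the subtree of $u$. The *segment* $u/v$ is obtained from it by removing the subtree of $v$. If $u$ and $v$ are labeled $g$ and $h$, these segments have *type* $g$ and $g/h$, respectively. This is the gate quotient used for depth reduction in [VSBR83].

A *piece* is the type of some segment. There are $O(n^2)$ pieces, and they can be found by reachability in the grammar. For a piece $P$, let $[\![P]\!]$ be the set of assignments defined by the leaves of the segments of type $P$. Their common domain is $\mathit{var}(P)$, where $\mathit{var}(g/h)=\mathit{var}(g)\setminus\mathit{var}(h)$. An *empty* piece $g/g$ has only the empty assignment. A piece is *proper* if it is neither empty nor a terminal, that is, if its segments have at least two nodes.

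Segments have the following *exchange property*. Take pairwise disjoint segments inside a segment of type $P$, and replace each by any segment of the same type. The result is again a segment of type $P$, because the labels agree at all points of attachment.

Each nonempty piece $g/h$ is represented by a grammar of polynomial size. To obtain it, add the nonempty pieces $f/h$ as symbols. For each production $f\to f_1f_2$ such that $f_1/h$ is a piece, add the production $f/h\to(f_1/h)\,f_2$ if $f_1\ne h$. If $f_1=h$, let $f/h$ inherit the productions or values of $f_2$ instead.

We use three kinds of *rules*, whenever all their entries are pieces:
$$g\Rightarrow(g/f,\ f_1,\ f_2)\quad\text{and}\quad g/h\Rightarrow(g/f,\ f_1/h,\ f_2)\qquad\text{for a production }f\to f_1f_2,$$
$$g\Rightarrow(g/f,\ f)\qquad\text{for a terminal }f.$$
There are polynomially many rules. In each, the product of the relations on the right is contained in the relation on the left.

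Applied to a segment, a rule *cuts* it at a node $w$ labeled $f$. An inner node $w$ is removed, and a leaf $w$ becomes a segment of its own. A segment $u$ can be cut at any node, and a segment $u/v$ at any of its nodes that is an ancestor of $v$.

**Lemma 3.2.** *Let $\mathcal H$ be a family of segments inside a segment $\sigma$, each with at least two nodes. Let $\nu$ be the largest number of pairwise disjoint members of $\mathcal H$. Then at most $4\nu$ rule applications cut $\sigma$ into at most $8\nu+1$ segments, none of which is in $\mathcal H$. For $\nu\ge1$, the applications are nested to depth at most $2\log(2\nu)$.*

*Proof.* Choose a member of $\mathcal H$ whose top node is deepest, and mark that node. Since segments are connected, every member that meets the chosen one contains the marked node. Discard these members and repeat. The chosen members are pairwise disjoint. Thus at most $\nu$ nodes are marked, and every member of $\mathcal H$ contains a mark.

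Consider a segment with at least two nodes and $\mu\ge1$ marks. It has a node $w$ whose removal leaves components with at most $\mu/2$ marks each. We cut at $w$. If the segment is $u/v$ and $w$ is not an ancestor of $v$, we first cut at the lowest common ancestor of $w$ and $v$, which makes the cut at $w$ possible. After this round of at most two applications, each new segment is the leaf $w$ or has at most $\mu/2$ marks. We continue recursively.

The rounds are nested to depth at most $1+\log\mu$. By induction, there are at most $2\mu-1$ of them. Indeed, if at least two new segments need further rounds, the total is at most $1+(2\mu-2)$, and otherwise it is at most $\mu$. Each application adds at most two segments. In the end, marks occur only in single leaves, which are not in $\mathcal H$. ∎

Below, certain proper pieces will be declared *heavy*. A segment is heavy if its type is.

**Lemma 3.3.** *Given the heavy pieces and a piece $P$, one can find in polynomial time a segment of type $P$ containing the largest possible number of pairwise disjoint heavy segments, together with these segments.*

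*Proof.* Use dynamic programming in order of $|\mathit{var}(P)|$. The optimum is 0 unless $P$ is proper. Let $P=g/h$. If the top node lies in none of the chosen segments, we add the optima for $g_1/h$ and $g_2$, for some production $g\to g_1g_2$. Otherwise, it is the top node of a heavy segment of some type $g/f$, and we add 1 to the optimum for $f/h$. We take the best of these options. The case $P=g$ is analogous, with the further option that the whole segment is heavy. ∎

**Lemma 3.4.** *Suppose a given segment of type $P$ contains $B$ given pairwise disjoint segments, and for each of their types we have a $\tau$-separated list of $q\ge16$ assignments. Then a $(B\tau/2)$-separated subset of $[\![P]\!]$ with at least $q^{B/4}$ elements can be computed in time $\mathit{poly}(n,q^B)$.*

*Proof.* Greedily choose words in $\{1,\dots,q\}^B$ that pairwise differ in at least $B/2$ positions [Gil52]. Each choice excludes at most $2^Bq^{B/2}\le q^{3B/4}$ words. Read each word as a choice of one list element per segment, and apply the exchange property. ∎

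### 3.2. Basic Algorithm

For $m=1$, Theorem 3.1 follows by greedy selection from the list of values. So let $m\ge2$. Let $\kappa$ be the least power of two with $\kappa\ge\max(\log K,2\log n)$. Then $2^{O(\kappa)}$ is polynomial in $n$ and $K$.

A *schedule* is a sequence of powers of two $1=t_0<t_1<\dots<t_J\le\kappa$. It determines the parameters
$$q_j=2^{4\kappa/t_j}\ge16,\qquad\tau_j=\frac{2r}{t_j},\qquad B_j=\frac{4t_{j+1}}{t_j}\ \ (j<J),\qquad B_J=m.$$

The algorithm computes lists $L_j(P)\subseteq[\![P]\!]$. For terminals and empty pieces, $L_j(P)=[\![P]\!]$ for all $j$. For proper pieces, $L_{J+1}(P)=\emptyset$, and for $j\le J$ the list $L_j(P)$ will be $\tau_j$-separated with at most $q_j$ elements. A proper piece is *$j$-heavy* if $|L_j(P)|=q_j$.

A *$j$-candidate* for $P$ is an assignment obtained in two steps. First expand $P$ by at most $4B_j$ rule applications, nested to depth at most $2\log(2B_j)$. Then choose an element of $L_{j+1}(P')$ for every resulting piece $P'$, and combine these elements.

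We use a procedure $\mathrm{Far}_j(P,\Gamma)$, which is described in Section 3.3. Given a nonempty set $\Gamma\subseteq[\![P]\!]$ of at most $q_j$ elements, it returns some $a\in[\![P]\!]$ with
$$\Delta(a,\Gamma)\ \ge\ \tfrac12\,\Delta(a',\Gamma)\qquad\text{for every $j$-candidate $a'$ for $P$.}$$

**Algorithm 3.5.** For $j=J,J-1,\dots,0$, perform the following two steps.

- **Lists.** For every proper piece $P$, compute $L_j(P)$ as follows.
  1. If $j<J$ and some segment of type $P$ contains $B_j$ disjoint $(j+1)$-heavy segments, take $q_j$ of the assignments provided by Lemma 3.4.
  2. Otherwise, start with any one element of $[\![P]\!]$. While the list has fewer than $q_j$ elements, call $\mathrm{Far}_j$ on it. Add the result if its distance from the list is at least $\tau_j$, and stop if it is not.
- **Global test.** If some parse tree of the start symbol contains $t_j$ disjoint $j$-heavy segments, return $K$ of the assignments provided by Lemma 3.4 and halt.

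If no global test succeeds, return the list $L_0$ of the start symbol, truncated to $K$ elements.

Both tests are carried out by Lemma 3.3. Lemma 3.4 provides enough sufficiently separated assignments, because
$$q_{j+1}^{B_j/4}=q_j,\qquad B_j\tau_{j+1}/2\ge\tau_j,\qquad q_j^{t_j/4}=2^\kappa\ge K,\qquad t_j\tau_j/2=r.$$
In particular, the output is $r$-separated. The same identities show that the algorithm takes time $2^{O(\kappa)}$, apart from its $2^{O(\kappa)}$ calls of $\mathrm{Far}_j$.

**Lemma 3.6.** *If Algorithm 3.5 returns fewer than $K$ elements, then they cover $F$ within $64(J+1)r$.*

*Proof.* In this case no global test succeeds, and the whole list $L_0$ of the start symbol is returned. Since $t_0=1$, the start symbol is not $0$-heavy.

A proper piece $P$ that is not $j$-heavy was treated in step 2, and its loop stopped early. It therefore has two properties:

- (i) If $j<J$, no segment of type $P$ contains $B_j$ disjoint $(j+1)$-heavy segments.
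- (ii) Every $j$-candidate for $P$ is within distance $2\tau_j$ of $L_j(P)$.

Fix $z\in F$ and a parse tree for it. We construct families $\Sigma_0,\dots,\Sigma_{J+1}$ of pairwise disjoint segments. Each family covers all leaves, and for $j\le J$ no member of $\Sigma_j$ is $j$-heavy.

Let $\Sigma_0$ consist of the whole tree. For $j<J$, obtain $\Sigma_{j+1}$ by applying Lemma 3.2 to every $\sigma\in\Sigma_j$ and the $(j+1)$-heavy segments inside it. Let $\nu_\sigma$ be the corresponding value of $\nu$. By (i), $\nu_\sigma<B_j$. Since the global test failed, we also have $\sum_\sigma\nu_\sigma<t_{j+1}$. Hence $|\Sigma_{j+1}|\le|\Sigma_j|+8t_{j+1}$. The $t_j$ are distinct powers of two, so
$$|\Sigma_j|\le16\,t_j\qquad(0\le j\le J).$$

To obtain $\Sigma_{J+1}$, apply Lemma 3.2 to every $\sigma\in\Sigma_J$ and all segments inside it with at least two nodes. Each such segment contains a leaf, so $\nu\le m=B_J$. The family $\Sigma_{J+1}$ consists of leaves and empty segments.

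We now define assignments $z_{J+1},\dots,z_0$ such that, on every member of $\Sigma_j$, the assignment $z_j$ belongs to the list $L_j$ of its type. Start with $z_{J+1}=z$. On each member of $\Sigma_j$ of proper type $P$, the assignment $z_{j+1}$ is a $j$-candidate for $P$. By (ii), we can replace it there by an element of $L_j(P)$ at distance at most $2\tau_j$. Doing so on all such members gives $z_j$, and
$$\Delta(z_j,z_{j+1})\le16t_j\cdot2\tau_j=64r.$$
Thus $z_0$ is in the output, and $\Delta(z,z_0)\le64(J+1)r$. ∎

### 3.3. Speeding up the Basic Algorithm

By Lemma 3.6, we want a short schedule. This requires large values of $B_j$.

One implementation of $\mathrm{Far}_j$ is *exhaustive search* over all candidates. For $j<J$, it takes time
$$(n\,q_{j+1})^{O(B_j)}\cdot q_j\ =\ n^{O(B_j)}\cdot2^{O(\kappa)}.\tag{1}$$

A second implementation uses approximate Pareto sets [PY00]. Fix $\Gamma$, a subset $Z$ of its variables, and $\varepsilon=1/e$ for an integer $e\ge2$. For assignments $a,a'$ to $Z$, say that $a'$ *dominates* $a$ if
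$$\Delta_Z(a',\gamma)\ge(1-\varepsilon)\,\Delta_Z(a,\gamma)\qquad\text{for all }\gamma\in\Gamma.$$
To *thin* a list, scan it and keep each element that is not dominated by an element already kept.

For metrics of negative type, a thinned list is small even if $\Gamma$ is large. The proof adapts the perceptron argument for covering numbers of linear function classes [Zha02].

**Lemma 3.7.** *Let $1\le|\Gamma|\le q$, where $q\ge2$. A thinned list has at most $(n/\varepsilon+2)^q$ elements. If the metrics have negative type, it has at most $n\cdot q^{O(1/\varepsilon^2)}$ elements.*

*Proof.* We give every assignment a description such that assignments with the same description dominate each other. A thinned list then contains each description at most once.

For the first bound, round each nonzero distance to an element of $\Gamma$ down to a power of $1/(1-\varepsilon)$. Including zero, there are at most $n/\varepsilon+2$ possible values for each distance.

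For the second bound, identify the assignments to $Z$ with Euclidean vectors, so that $\Delta_Z(a,a')=\|a-a'\|^2$. Let $\eta=\varepsilon/20$. Given $a$, let $\gamma_0\in\Gamma$ be nearest to $a$. If $a=\gamma_0$ on $Z$, the description is $\gamma_0$. Otherwise, let $\rho\in\{1,2,4,\dots,2^n\}$ satisfy $\rho/2<\|a-\gamma_0\|\le\rho$. Put
$$p=\frac{a-\gamma_0}{\rho},\qquad u_\gamma=\frac{\gamma-\gamma_0}{\|\gamma-\gamma_0\|},$$
with $u_\gamma=0$ if $\gamma=\gamma_0$ on $Z$.

Start with $y=0$. While $|\langle p-y,u_\gamma\rangle|>\eta$ for some $\gamma\in\Gamma$, add $\pm\eta u_\gamma$ to $y$, using the sign of this inner product. Each step decreases $\|p-y\|^2$ by more than $\eta^2$. Hence there are at most $1/\eta^2$ steps, and for fixed $\gamma_0$ the final $y$ is one of at most $(2q+1)^{1/\eta^2}$ vectors. The description of $a$ is
$$\big(\gamma_0,\ \rho,\ \lfloor\|p\|^2/\eta\rfloor,\ y\big).$$
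There are $n\cdot q^{O(1/\varepsilon^2)}$ descriptions.

Suppose that $a$ and $a'$ have the same description, and let $\gamma\in\Gamma$. From
$$\Delta_Z(a,\gamma)=\rho^2\|p\|^2-2\rho\,\|\gamma-\gamma_0\|\,\langle p,u_\gamma\rangle+\|\gamma-\gamma_0\|^2$$
and the same identity for $a'$, we get
$$|\Delta_Z(a,\gamma)-\Delta_Z(a',\gamma)|\le\eta\rho^2+4\eta\rho\,\|\gamma-\gamma_0\|.$$
Since $\gamma_0$ is nearest to $a$, both $\rho$ and $\|\gamma-\gamma_0\|$ are at most $2\|a-\gamma\|$. The right-hand side is therefore at most $20\eta\,\Delta_Z(a,\gamma)=\varepsilon\Delta_Z(a,\gamma)$. So $a'$ dominates $a$, and by symmetry $a$ dominates $a'$. ∎

**Lemma 3.8.** *The procedure $\mathrm{Far}_j$ can be implemented in time $2^{O(\kappa)}$ in each of the following cases:*

1. *$t_j=\kappa$;*
2. *the metrics have negative type and $\log^2(2B_j)=O(t_j)$.*

*Proof.* Let $d=\lceil2\log(2B_j)\rceil$ and $\varepsilon=1/(2d+2)$. For all pieces $P'$ with $\mathit{var}(P')\subseteq\mathit{var}(P)$, we compute lists $A_0(P'),\dots,A_d(P')\subseteq[\![P']\!]$. Thinning always refers to $\Gamma$ and $Z=\mathit{var}(P')$.

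Obtain $A_0(P')$ by thinning $L_{j+1}(P')$. To obtain $A_{i+1}(P')$, take $A_i(P')$, add for every rule with left side $P'$ the product of the lists $A_i$ of its right side, and thin the result.

Distances add up over the factors of a product. So, by induction on $i$, for every assignment $a$ built for $P'$ from the lists $L_{j+1}$ with depth at most $i$, some $a'\in A_i(P')$ satisfies
$$\Delta(a',\gamma)\ge(1-\varepsilon)^{i+1}\Delta(a,\gamma)\qquad\text{for all }\gamma\in\Gamma.$$
Since $(1-\varepsilon)^{d+1}\ge1/2$, we can return the element of $A_d(P)$ farthest from $\Gamma$.

The running time is polynomial in $n$, $2^\kappa$, and the size of the thinned lists. In case 1, we have $q_j=16$, and the first bound of Lemma 3.7 is $2^{O(\kappa)}$. In case 2, the second bound is $n\cdot q_j^{O(t_j)}=2^{O(\kappa)}$. ∎

*Proof of Theorem 3.1.* By Lemma 3.6, we may take $\alpha=64(J+1)$. It remains to choose the schedules. Let $\theta$ be the largest power of two with $\theta\le\kappa/\log n$. Then $2\le\theta\le\kappa$ and $\kappa/\theta<2\log n$. If $t_1=\theta$, exhaustive search at stage $0$ takes time $2^{O(\kappa)}$ by (1).

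In cases (b) and (d), the schedule ends when $t_j=\kappa$. In cases (a) and (c), it ends as soon as $t_j=\kappa$ or $t_j\ge\log^2(2m)$. Thus Lemma 3.8 always applies to the last stage.

(a) Let
$$t_{j+1}=\min\big(\kappa,\ \max(2t_j,\ 2^{\lceil\sqrt{t_j}\,\rceil})\big).\tag{2}$$
Then $\log^2(2B_j)=O(t_j)$ for $j<J$, so Lemma 3.8 applies to every stage. Unless the schedule has ended, $t_j\ge256$ holds after eight steps, and from then on $t_{j+2}\ge\min(\kappa,2^{t_j})$. Hence $J=O(\log^*m)$.

(b) Let $t_1=\theta$ and $t_{j+1}=2t_j$ afterwards. Then $J=O(\log\log n)$. We use exhaustive search, which is polynomial because $B_j=8$ for $0<j<J$.

(c) Let $t_1=\theta$ and $t_2=\min(\kappa,\theta\cdot2^i)$, where $2^i$ is the least power of two that is at least $\max(2,\log^{(\ell)}m)$. Continue by (2). The growth estimate in (a) gives $J=O(\ell)$. We use exhaustive search at stages $0$ and $1$ (unless the stage is the last), and Lemma 3.8 otherwise. By (1), stage $1$ takes time $n^{O(\log^{(\ell)}m)}2^{O(\kappa)}$.

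(d) Let $t_1=\theta$ and, if $\theta<\kappa$, let $t_2=\kappa$. Then $J\le2$, and exhaustive search takes time $n^{O(\log n)}2^{O(\kappa)}$.

In all cases, the constants in $2^{O(\kappa)}$ are absolute. ∎

## 4. Diverse Enumeration for Unions of Conjunctive Queries

We now reduce the dependence on $K$ from $K^c$ to $K$. To this end, we apply Theorem 3.1 only to pieces, and only with a small power of $K$ in place of $K$. Answers are then taken from products of the resulting short lists. The elements of one product are automatically far apart. Conflicts with earlier answers are found by decoding those answers, so no pairwise comparisons are needed.

Fix one of the cases (a)–(d). Let $\alpha$ and $T$ be bounds from Theorem 3.1 that are valid for the grammars of all pieces. They have the same asymptotic form as before. Put
$$s=2c,\qquad b=8s+1,\qquad\lambda=8b^2\alpha+2.$$
Note that $s$ and $b$ are absolute constants.

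For the current radius $r$, let $R=4br$. A *box* is a subset of $F$ given as the product of at most $b$ lists on disjoint sets of variables, each of which is $R$-separated. Clearly, a box is itself $R$-separated.

**Algorithm 4.1.** Start with $r=2^n$ and a sequence $S$ consisting of any one element of $F$. Repeat the following round.

- **Lists.** Let $K=2|S|$ and $q=\lceil K^{1/s}\rceil$. For every proper piece $P$, compute a list $L(P)$ by applying Theorem 3.1 to $[\![P]\!]$ with size $q$ and radius $R$. Call $P$ *heavy* if $|L(P)|=q$. For every other piece, let $L(P)$ be a maximal $R$-separated subset of $[\![P]\!]$.
- **Boxes.** Test by Lemma 3.3 whether some parse tree of the start symbol contains $s$ disjoint heavy segments.
  1. If so, form a single box. Its factors are the lists of these segments and the assignment of the parse tree to the remaining variables.
  2. Otherwise, consider all expansions of the start symbol by at most $4s$ rule applications. For each, form the product of the lists of the resulting pieces.
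- **Extension.** Process the boxes in turn. First mark all elements of the box at distance less than $r$ from the current $S$. Then scan the box and append its unmarked elements to $S$. End the round as soon as $|S|=K$.
- **Refinement.** If all boxes have been processed and $|S|<K$, halt if $\lambda r/2<1$, and otherwise halve $r$.

**Lemma 4.2.** *Algorithm 4.1 halts after polynomially many rounds, and $S$ is then a $\lambda$-greedy order of $F$.*

*Proof.* An appended element is unmarked, and its box is $R$-separated. It is thus at distance at least $r$ from all its predecessors.

We claim that $S$ covers $F$ within $\lambda r/2$ whenever the refinement step is reached. Since $R\ge2r$, each element of $S$ causes at most one mark in a box. In case 1, the box has $q^s\ge K$ elements. At least $K-|S|$ of them are unmarked, so the refinement step is not reached.

In case 2, let $z\in F$. By Lemma 3.2, at most $4s$ rule applications cut a parse tree of $z$ into at most $b$ segments, none of which is heavy. On each of them, $z$ is within $\alpha R$ of the list of its type. Hence $z$ is within $b\alpha R$ of an element of some box. That element was appended or marked, so
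$$\Delta(z,S)\le b\alpha R+r=\lambda r/2.$$
This proves the claim.

It follows that $S$ covers $F$ within $\lambda r$ at all times: this holds initially, and it holds after each halving by the claim. Every new element has insertion distance at least $r$, so the order is $\lambda$-greedy. When the algorithm halts, $S$ covers $F$ within a radius below 1. Hence $S$ contains all of $F$.

Finally, every round except the last doubles $|S|\le n^m$ or halves $r$. ∎

It remains to find the marks quickly. We store each element of $S$ as the union of the at most $b$ list elements from which it was formed, and call these its *fragments*. The first element of $S$ is a single fragment.

**Lemma 4.3.** *In a round of Algorithm 4.1, all marks can be found in total time $K\cdot n^{O(1)}$.*

*Proof.* Let $z=\phi_1\cup\dots\cup\phi_{b'}$ be an element of $S$, with $b'\le b$ fragments. Let $L$ be a factor of a box, on the set $Z$ of variables. For a nonempty interval $U\subseteq\{1,\dots,b'\}$, let $Z_U$ consist of the variables of $Z$ that occur in some $\phi_i$ with $i\in U$.

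We define $\mathit{dec}(U)$ recursively as an element of $L$ that is nearest to an assignment $y_U$ with respect to $\Delta_{Z_U}$, with ties broken in a fixed way. Here:

- if $U=\{i\}$, then $y_U=\phi_i|_{Z_U}$;
- otherwise, split $U$ into halves $U_1,U_2$ and let $y_U=\mathit{dec}(U_1)|_{Z_{U_1}}\cup\mathit{dec}(U_2)|_{Z_{U_2}}$.

For every $a\in L$, the choice of $\mathit{dec}(U)$ and the triangle inequality give
$$\Delta_{Z_U}(\mathit{dec}(U),a)\le2\,\Delta_{Z_U}(y_U,a).$$
By induction,
$$\Delta_{Z_U}(\mathit{dec}(U),a)\le2^{\lceil\log|U|\rceil+1}\,\Delta_{Z_U}(z,a).$$
Now let $U=\{1,\dots,b'\}$, so that $Z_U=Z$. If $\Delta_Z(z,a)<r$, then $\Delta_Z(\mathit{dec}(U),a)<4br=R$. As $L$ is $R$-separated, this forces $\mathit{dec}(U)=a$.

Thus, decoding $z$ in every factor yields the only element of the box that can be at distance less than $r$ from $z$. We compute its distance from $z$ and mark it if necessary. There are $n^{O(s)}$ boxes and at most $K$ elements of $S$. Hence the round needs $K\cdot n^{O(1)}$ nearest-element queries.

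Only few of these queries are distinct. There are polynomially many rounds, and $q$ never decreases. So all rounds so far have created at most $q\cdot n^{O(1)}$ fragments, with $n^{O(1)}$ different domains. Since $b$ is constant, there are $n^{O(1)}$ possible sets $Z_U$. A query is determined either by $(L,\phi_i)$ or by
$$\big(L,\ Z_{U_1},\ Z_{U_2},\ \mathit{dec}(U_1),\ \mathit{dec}(U_2)\big).$$
The round has $n^{O(1)}$ lists, each with at most $\max(q,n)$ elements. Hence there are at most $q^2n^{O(1)}$ distinct queries.

We answer each distinct query once, by scanning $L$, and store the result in a balanced search tree. This takes time $q^3n^{O(1)}\le K\cdot n^{O(1)}$ in total, because $s\ge3$. Every repeated query takes time $n^{O(1)}$. ∎

*Proof of Theorem 1.1.* Compute a grammar by Lemma 2.2 and run Algorithm 4.1. By Lemma 4.2, the resulting order is $\lambda$-greedy with $\lambda=O(\alpha)$.

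Consider one round. Computing the lists takes time $n^{O(1)}Tq^c$, and
$$Tq^c\le T^2+q^{2c}=T^2+O(K).$$
The boxes are kept in product form. The marks are found by Lemma 4.3 and stored in a search tree. The scan of a box meets at most $K$ marked and at most $K$ unmarked elements. So the round takes time $n^{O(1)}(T^2+K)$.

Up to the moment when the $k$-th element is appended, there have been polynomially many rounds, all with $K\le2k$. Hence there is a polynomial $p$ such that the $k$-th element is available after $p(n)(T^2+k)$ steps, and the algorithm halts after $p(n)(T^2+|F|)$ steps.

We finish with the standard buffering argument (see [Str23]). Run the algorithm for $p(n)T^2$ steps as preprocessing. Afterwards, output the next element of $S$ once every $p(n)$ steps. In each of the cases (a)–(d), the time $p(n)T^2$ satisfies the stated bound. ∎

## 5. Diverse Enumeration for Conjunctive Queries with Negation

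The query entered the proof only through Lemma 2.2. Theorem 1.1 therefore applies whenever a $\{\cup,\times\}$-circuit for the answers can be built in polynomial time.

A query is *$\beta$-acyclic* if its variables can be deleted one at a time so that, at each step, the remaining variable sets of the literals containing the next variable form a chain under inclusion.

**Corollary 5.1.** *Theorem 1.1 also holds for CQs with negation of bounded treewidth, for $\beta$-acyclic CQs with negation, and for unions of such queries.*

*Proof.* For bounded treewidth, replace each bag by the relation of all assignments satisfying the literals contained in it. This gives an ACQ with the same answers.

For a $\beta$-acyclic query with negation, Capelli and Irwin [CI24] construct in polynomial time a circuit of decision and product gates that represents the satisfying assignments of all variables. A decision gate is a union of products. Multiplying its branches by the full relation on any missing variables gives a $\{\cup,\times\}$-circuit. Existential variables are projected out by replacing their inputs with the empty assignment and simplifying as in Lemma 2.2.

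A union of queries requires only further union gates. ∎

For bounded treewidth, the exact problem is solvable in polynomial time for every fixed $k$ [MPS25]. For $\beta$-acyclic queries, this fails. The reason is that one such query can simulate the union of two ACQs used in the hardness proof of [MPS25, Section 4].

**Theorem 5.2.** *Given a database and a $\beta$-acyclic CQ with negation and without existential variables, it is NP-hard to decide whether two answers differ on all variables.*

*Proof.* As in [MPS25], we reduce from List Coloring on 3-regular bipartite graphs with lists $C(v)\subseteq\{1,2,3\}$, which is NP-hard [CC06]. Let the graph have sides $V,V'$ and edge set $E$.

The query has the variables $y$, $p_v$ for $v\in V$, and $x_e$ for $e\in E$. Positive unary atoms enforce $y\in\{0,1\}$, $p_v\in\{0\}\cup C(v)$, and $x_e\in\{1,2,3\}$. We add three kinds of negated atoms.

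1. For $v\in V$, an atom on $(y,p_v)$ forbids $(1,0)$, $(0,1)$, $(0,2)$, and $(0,3)$.
2. For $v\in V$ and each edge $e$ at $v$, an atom on $(p_v,x_e)$ forbids all pairs of different colors from $\{1,2,3\}$.
3. For $v'\in V'$ with edges $e_1,e_2,e_3$, an atom on $(y,(p_v)_{v\in V},x_{e_1},x_{e_2},x_{e_3})$ forbids all tuples $(0,\dots,0,i_1,i_2,i_3)$ with $i_1,i_2,i_3\in\{1,2,3\}$, except those with $i_1=i_2=i_3\in C(v')$.

Each relation has at most 27 tuples, so the construction is polynomial.

The answers with $y=1$ correspond to the choices of a list color $p_v$ for each $v\in V$. Here $x_e$ is the color of the endpoint of $e$ in $V$. The answers with $y=0$ have all $p_v=0$ and correspond to the choices of a list color for each $v'\in V'$. Here $x_e$ is the color of the endpoint of $e$ in $V'$. Thus two answers differ on all variables exactly if they are of different kinds and together form a proper list coloring.

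To see that the query is $\beta$-acyclic, first delete the variables $x_e$. Each occurs in three literals, whose variable sets are $\{x_e\}$, $\{p_v,x_e\}$, and one superset of these. Next delete the variables $p_v$. The sets containing $p_v$ are now $\{p_v\}$, $\{y,p_v\}$, and the set of all remaining variables. Finally, delete $y$. ∎

## 6. Conclusion and Future Work

For unions of ACQs, approximate diversity is compatible with polynomial delay. A single order of the answers is good for every $k$, and it is good for the minimum distance, Weitzman's diversity, and the covering radius at once.

Several questions remain. For general ACQs, we have obtained a constant factor only with superpolynomial preprocessing. Section 4 uses Theorem 3.1 as a black box, so a constant $\alpha$ with polynomial $T$ would remove this restriction. Our algorithm also stores all answers produced so far, and we do not know whether polynomial space suffices. Finally, the degree of the delay and the constants hidden in $\lambda$ are large. A practical algorithm would need substantially better bounds on both.
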